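# How Many Bits Does a Patch Token Need? Partition-Invariant Token Complexity and the Dimension of Quasicircles

Claude

*Autonomous unpublished manuscript*

## Abstract

Patch-based neural operators compress each patch of an input field into a latent token. Recent work shows that their predictions can converge as the partition is refined, but does not say how large a token must be for the prediction to be correct. We answer this question for planar Darcy flow with arbitrary coefficients satisfying $K^{-1}I\le a\le KI$. When patches may be re-encoded after global processing, accuracy $\varepsilon$ costs
$$\varepsilon^{-D/(2-D)+o(1)}$$
bits per patch, where $D=D(K)$ is the maximal Hausdorff dimension of a $K$-quasicircle. This law is the same on every sufficiently fine graded partition, so adding tokens cannot compensate for making them small. The lower bound holds for arbitrary encoders, processors and decoders, and the upper bound approaches the exponent with a bounded number of encoding rounds. A single round achieves every exponent above $(K+K^{-1})/2$. If patches overlap, the optimal single-round cost drops to $\Theta(\log^3(1/\varepsilon))$ bits.

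## 1 Introduction

Many neural operators encode local observations into latent tokens, process the tokens globally, and decode a solution field (Li et al., 2023; Wen et al., 2026). PINOT (Anonymous, 2027) makes this design independent of a particular tokenization. For a fixed smooth input, its predictions have a common limit along all admissible refinements of the patch partition, and its local coefficients retain derivatives up to a prescribed order.

The motivation for PINOT is the trade-off between compression and accuracy, which these guarantees leave open. The limit need not be the solution of the PDE. Moreover, a fixed smooth input is nearly polynomial on a small patch, whereas compression matters most when the input has structure below the patch scale. We therefore ask: **how much must a token retain for the prediction to be accurate, and does the answer depend on the partition?**

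We study this question for Darcy flow. One might expect a cost of $\varepsilon^{-1}$ bits, since discarding a boundary layer of relative width $\varepsilon$ leaves about $\varepsilon^{-1}$ cells along the patch boundary to describe. The true cost is higher. A rough coefficient defines its own geometry, in which a straight patch edge can be a fractal curve. Covering a curve of dimension $D$ at scale $r$ takes $r^{-D}$ discs, of total area $r^{2-D}$. We show that the first quantity governs the token size and the second governs the error.

There are three main results.

- **Exact token complexity.** For non-overlapping patches with re-encoding allowed, the optimal exponent is $D/(2-D)$ on every sufficiently fine graded partition.
- **Single-round encoding.** The same lower bound applies to a single round, and we give an upper bound with exponent $(K+K^{-1})/2$.
- **An exponential gain from overlap.** If each token sees the doubled patch, order $\log^3(1/\varepsilon)$ bits are necessary and sufficient in one round.

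Appendix B discusses earlier work and the origins of the techniques.

## 2 Methodology

### 2.1 Problem Definition

Let $\Omega=\mathbb R^2/\mathbb Z^2$ and $K>1$. Let $\mathcal A_K$ be the set of measurable symmetric matrix fields with $K^{-1}I\le a\le KI$. For mean-zero $f\in L^2(\Omega)$, let $u=\mathcal G_af$ be the mean-zero solution of
$$-\nabla\cdot(a\nabla u)=f .$$

A finite partition $\mathcal P$ of $\Omega$ into dyadic squares is **graded** if squares that touch, called neighbors, differ in side length by at most a factor of two. Uniform grids and balanced quadtrees are examples. We write $h_P$ for the side of a patch $P$ and $H=\max_Ph_P$. The partition does not depend on $a$.

In an **$R$-round token model**, each patch emits in round $r$ a binary string of prescribed length,
$$z_P^{(r)}=E_P^{(r)}\big(a|_P,\ z^{(1)},\dots,z^{(r-1)}\big),\qquad z^{(r)}=(z_P^{(r)})_{P\in\mathcal P}.$$
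The prediction $\widehat u$ is a function of $f$ and the transcript $z=(z^{(1)},\dots,z^{(R)})$. All these maps are deterministic and otherwise arbitrary. The model **uses $b$ bits** if each patch emits at most $b$ bits in total. It has **accuracy $\varepsilon$** if
$$\|\widehat u-\mathcal G_af\|_{L^2}\le\varepsilon\|f\|_{L^2}\qquad\text{for all }a\in\mathcal A_K\text{ and all }f .$$
The case $R=1$ is the usual encoder–processor–decoder architecture, with $b$ equal to token width times numerical precision. Further rounds let a patch consult its input again after global processing.

Let $b_R(\mathcal P,\varepsilon)$ be the least $b$ that permits accuracy $\varepsilon$, and set $b_*=\min_Rb_R$. Define $b_{\rm ov}$ like $b_1$, except that the encoder of $P$ sees $a$ on the concentric doubled square $2P$.

### 2.2 Model Architecture

The model that attains the optimal exponent has three components.

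**Frame-adaptive encoder.** Each patch selects a *frame*, a layer of variable thickness along its boundary, and replaces $a$ by $I$ there. It describes the result by rounded Gram matrices of local solutions.

**Surrogate-coefficient processor.** The processor chooses a coefficient compatible with the tokens. In the next round, each patch combines its exact coefficient with the surrogates of its neighbors, finds where energy can concentrate, and makes its frame thinner there.

**Decoder.** The decoder solves the PDE with the final surrogate coefficient.

### 2.3 Theoretical Analyses

Define
$$D(K)=\sup\{\dim_{\rm H}\varphi(\mathbb R):\ \varphi:\mathbb C\to\mathbb C\ \text{is }K\text{-quasiconformal}\},\qquad p(K)=\frac{D(K)}{2-D(K)} .$$
By Möbius invariance, $D(K)$ is also the supremum of the dimensions of $K$-quasicircles. Smirnov (2010) proved that $D(K)\le1+k^2<2$, where $k=(K-1)/(K+1)$.

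**Theorem 1 (Exact token complexity).** *Let $K>1$ and $\eta>0$. There are $R\in\mathbb N$ and $c,C>0$, depending only on $K$ and $\eta$, such that for every $0<\varepsilon\le c$ and every graded partition with $H\le c\varepsilon$,*
$$c\,\varepsilon^{-p(K)+\eta}\ \le\ b_*(\mathcal P,\varepsilon)\ \le\ b_R(\mathcal P,\varepsilon)\ \le\ C\,\varepsilon^{-p(K)-\eta}.$$

**Theorem 2 (Single-round encoding).** *With the same quantifiers,*
$$c\,\varepsilon^{-p(K)+\eta}\ \le\ b_1(\mathcal P,\varepsilon)\ \le\ C\,\varepsilon^{-\frac12(K+K^{-1})-\eta}.$$

**Theorem 3 (Overlapping patches).** *Let $K>1$. There are $c,C>0$ such that for every $0<\varepsilon\le c$ and every graded partition with $H\le c\varepsilon$,*
$$c\log^3(1/\varepsilon)\ \le\ b_{\rm ov}(\mathcal P,\varepsilon)\ \le\ C\log^3(1/\varepsilon).$$

The proofs are in Appendix C.

## 3 Consequences and Analyses

### 3.1 Accuracy Across Patch Partitions

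The number of patches appears in none of the bounds. With $b$ bits per patch, the best worst-case error on fine non-overlapping partitions is $b^{-(2/D-1)+o(1)}$, however many tokens are used and wherever they are placed.

The lower bound applies to PINOT with finite-precision tokens. It also holds for smooth inputs and for decoders with patchwise residual connections (Remark 16). This is compatible with PINOT's consistency theorem, which fixes the input before refining the partition.

### 3.2 The Value of the Exponent

No closed form for $D(K)$ is known, and by Theorem 1 finding it is equivalent to finding the optimal token exponent. Ivrii (2015) proved $D=1+\Sigma^2k^2+o(k^2)$, where $0.879<\Sigma^2<1$ by work of Astala–Ivrii–Perälä–Prause and of Hedenmalm. Hence
$$p(K)=1+2\Sigma^2k^2+o(k^2).$$
By monotonicity, $p(K)>1$ for every $K>1$. Quasicircles can have dimension arbitrarily close to two (Gehring & Väisälä, 1973), so $p(K)\to\infty$ as $K\to\infty$.

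The upper exponent in Theorem 2 equals $(1+k^2)/(1-k^2)$. This is exactly the value of $D/(2-D)$ at Smirnov's bound.

### 3.3 Overlapping Versus Non-Overlapping Patches

Anonymous (2027) obtains the same refinement limit with and without overlap, and leaves the effect of overlap for future study. Theorems 1 and 3 separate the two designs exponentially. Without overlap, the error decays as a power of $b$, whatever the number of rounds. With overlap, one round gives error $\exp(-\Theta(b^{1/3}))$.

## 4 Conclusion

For planar Darcy flow, the optimal token exponent is independent of the partition and is determined by the dimension of quasicircles. The polynomial cost arises at patch boundaries, and overlap removes it. These are worst-case information bounds, and they do not address training or the cost of evaluating the optimal encoder. We have not determined the exact exponent for a single non-overlapping round, or in dimension three.

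## A Notation

| Symbol | Description |
|---|---|
| $tQ$ | Open square concentric with $Q$, with $t$ times its side |
| $\lVert\cdot\rVert_U$ | Norm of $L^2(U)$; the whole domain if $U$ is omitted |
| $\mathcal E_a(v)$ | Energy $\int a\nabla v\cdot\nabla v$ over the domain under discussion |
| $J(a)$ | The quantity $\langle f,\mathcal G_af\rangle$ |
| $a$-harmonic | An $H^1$ weak solution of $\nabla\cdot(a\nabla u)=0$ |
| $c,C,\lesssim,\asymp$ | Constants and comparisons depending only on $K$ and fixed exponents |

## B Related Work

### B.1 Latent Representations in Neural Operators

Anonymous (2027) introduced the partition-invariant patch model studied here and proved consistency and local expressivity for it. Zhao et al. (2026) observe that information lost in patch tokenization bounds the error from below, whatever the capacity of the transformer.

### B.2 Multiscale Methods and Metric Entropy

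Hou & Wu (1997) introduced oversampling to reduce errors created at element boundaries. Babuška & Lipton (2011) constructed rapidly convergent local spaces for rough coefficients. Hauck et al. (2026) prove the rate $\exp(-cn^{1/(d-1)})$ for such spaces. Lemma 8 is its planar case, with a short proof included for completeness.

The closest lower bound we know is due to Ye (2026). Multiscale Galerkin spaces with bounded support, multiplicity and coefficient visibility cannot converge uniformly in energy norm. Mandache (2001) bounded the entropy of Dirichlet-to-Neumann maps, and Sarieddine & Jimenez (2026) obtain the order $\log^3(1/\varepsilon)$ for a planar class of them.

### B.3 Relation to the Present Results

Our lower bounds allow arbitrary decoders, hold in $L^2$, and have matching rates in Theorems 1 and 3. The entropy of a single subdomain's boundary map does not imply Theorem 3. One must also show that this information affects the macroscopic solution as the patches shrink.

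Several techniques have earlier sources.

- Lemma 4 is an instance of the principle that Hausdorff and uniform covering dimensions agree for compact families closed under magnification (Furstenberg, 2008). For quasicircles, see Astala's result recalled in Ivrii (2015, §1.2).
- The degree argument in Lemma 5 follows the method of Iwaniec et al. (2011).
- Astala & González (2015) use the Beurling transform with weight $1/|y|$ to study quasicircles. We prove the power-weight estimate we need in Lemma 6, without a claim of priority.
- Alternating coarsening with refinement comes from Cohen et al. (2001).
- The lower bound combines the quasiconformal invariance of the conductivity equation (Astala et al., 2005) with a rectangle argument of gap-Hamming type (cf. Chakrabarti & Regev, 2012).

## C Theoretical Analysis

### C.1 Setting and Assumptions

**Geometry.** We assume $H\le1/100$, so that all patch neighborhoods below embed in the plane. In a graded family, a square $Q$ has at most 12 neighbors. Together with $Q$ they cover $2Q$, and their doubles lie in $7Q$. In particular, doubled squares have bounded overlap.

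**Variational formulation.** The operators $\mathcal G_a$ are self-adjoint, and
$$J(a)=\max_{v\in H^1(\Omega)}\{2\langle f,v\rangle-\mathcal E_a(v)\},\qquad \|\mathcal G_a-\mathcal G_{a'}\|=\sup_{\|f\|=1}|J(a)-J(a')|. \tag{1}$$

**Quasiconformal maps.** We use the following standard facts (Astala et al., 2009, Chapters 3, 5 and 16).

**(Q1)** The $K$-quasiconformal maps of $\mathbb C$ are uniformly quasisymmetric: $|x-z|\le t|y-z|$ implies $|\varphi(x)-\varphi(z)|\le C(K,t)|\varphi(y)-\varphi(z)|$. For a square $Q$ with a side $[x,y]$,
$$\|\nabla\varphi\|_Q^2\asymp(\operatorname{diam}\varphi(Q))^2\asymp|\varphi(x)-\varphi(y)|^2 .$$
The maps fixing $0$ and $1$ form a compact family $\mathcal F$.

**(Q2)** These maps are locally $1/K$-Hölder. For $1<K'<K$, each is a $K'$-quasiconformal map followed by a $(K/K')$-quasiconformal map. Hence $D(K)\le(K/K')D(K')$.

**(Q3)** If $\mu$ has compact support and $|\mu|\le k$, then $\bar\partial\varphi=\mu\,\partial\varphi$ has a unique *principal* solution $\varphi=z+O(1/z)$, which is $K$-quasiconformal. With $\mathcal B$ the Beurling transform,
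$$\bar\partial\varphi=\sum_{j\ge0}(\mu\mathcal B)^j\mu,\qquad \partial\varphi=1+\mathcal B\bar\partial\varphi .$$
For $\mu$ supported in a fixed disc, these maps form a compact family.

**(Q4)** A nonconstant $K$-quasiregular map is a $K$-quasiconformal map followed by a holomorphic one. Its zeros are therefore isolated and have positive index.

If $u$ is $a$-harmonic on a square, its *complex potential* is $F=u+iv$, where $\nabla v$ is $a\nabla u$ rotated by $\pi/2$. The map $F$ is $K$-quasiregular, because
$$|\nabla u|^2+|a\nabla u|^2\le(K+K^{-1})\,a\nabla u\cdot\nabla u=(K+K^{-1})\det\nabla F .$$
By interior Hölder regularity, its oscillation on a fixed smaller concentric square is at most $C\|\nabla u\|$.

### C.2 Energy Near Patch Boundaries

A *boundary square* of a patch $P$ is a dyadic subsquare that touches $\partial P$. To *split* it is to replace it by those of its four children that are boundary squares. The other children are *released*. A **frame** $S$ is obtained from $\{P\}$ by finitely many splits, and we also write $S$ for the union of its squares. Its size is one plus the number of splits. Let $S^{[\ell]}$ be the frame obtained by splitting every square, $\ell$ times in succession.

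The squares that can be released tile the interior of $P$ and form its *Whitney family*. Every point of a Whitney square of side $h$ has distance between $h$ and $2h$ from $\partial P$. The family is therefore graded, and its doubled squares lie in $P$.

The fraction of energy that a frame can carry is
$$\lambda_a(S)=\sup\{\|\nabla u\|_S^2:\ u\text{ is }a\text{-harmonic in }2P,\ \|\nabla u\|_{2P}\le1\}.$$
This quantity is scale invariant. In this subsection, $P$ is the unit square centered at $0$.

**Lemma 4 (Uniform dyadic sums).** *Write $\Delta_\varphi([x,y])=|\varphi(y)-\varphi(x)|$. If $s>D(K)$, then*
$$\sup_{\varphi\in\mathcal F}\ \sum_{T\subset[0,1]\text{ dyadic}}\Delta_\varphi(T)^s<\infty .$$

*Proof.* Fix $\varphi$. Cover $\varphi([0,1])$ by finitely many discs $B(\varphi(x_j),r_j)$, with $x_j\in[0,1]$ and $\sum r_j^s$ as small as we please. Let $\rho_j$ be the largest distance from $x_j$ to the preimage of the closed $j$th disc. We may assume $\rho_j\le1/2$. The set $(x_j-\rho_j,x_j+\rho_j)\cap[0,1]$ is covered by at most three dyadic intervals $T$ with length in $[\rho_j,2\rho_j)$. By (Q1), each has $\Delta_\varphi(T)\lesssim r_j$. Keeping the maximal intervals gives a finite dyadic partition $\mathcal T$ of $[0,1]$ with
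$$\sum_{T\in\mathcal T}\Delta_\varphi(T)^s<\tfrac12 .$$
This condition is open in $\varphi$. By compactness, finitely many partitions serve all of $\mathcal F$.

Let $Z_n<\infty$ be the supremum in the statement, restricted to intervals of length at least $2^{-n}$. Intervals that strictly contain a member of $\mathcal T$ contribute at most a uniform constant $C$. After renormalizing $\varphi$ on $T\in\mathcal T$, the intervals inside $T$ contribute at most $\Delta_\varphi(T)^sZ_n$. Hence $Z_n\le C+Z_n/2$, and so $Z_n\le2C$. ∎

We next show that two quasiconformal maps control all local solutions. Keep $a$ on $8P$ and replace it by $I$ on the rest of the plane. For $\xi\in\mathbb R^2=\mathbb C$, the Lax–Milgram theorem gives an entire solution $u_\xi$ with $\nabla u_\xi-\xi\in L^2$. Its complex potential is holomorphic outside $\overline{8P}$ and can be normalized as $\Phi_\xi=\bar\xi z+O(1/z)$.

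The map $\xi\mapsto\Phi_\xi$ is real-linear. For $\xi\ne0$, (Q4) and the behavior at infinity show that $\Phi_\xi$ is a homeomorphism, so $\Phi_\xi/\bar\xi$ is a principal solution. Define
$$m(U)=\|\nabla u_{e_1}\|_U^2+\|\nabla u_{e_2}\|_U^2 .$$
By (Q1) and (Q3), $m(8P)\lesssim1$.

**Lemma 5 (Domination by two solutions).** *For every frame $S$,*
$$\lambda_a(S)\asymp m(S)\asymp\sup\{\|\nabla u\|_S^2:\ u\text{ is }a\text{-harmonic in }8P,\ \|\nabla u\|_{8P}\le1\}.$$

*Proof.* The last supremum is at most $\lambda_a(S)$. Testing it with $u_{e_1}$ and $u_{e_2}$ shows that it is at least $c\,m(S)$. It remains to prove $\lambda_a(S)\lesssim m(S)$.

Let $u$ be $a$-harmonic in $2P$ with $\|\nabla u\|_{2P}\le1$, and let $F$ be its complex potential. By compactness in (Q3), there is $C_0$ such that, whenever $|\xi|\ge C_0$,
$$|\Phi_\xi(\zeta)-\Phi_\xi(z)|>|F(\zeta)-F(z)|\qquad\text{for all }z\in P,\ \zeta\in\partial(\tfrac32P).$$
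The map $\Psi=\Phi_\xi-F$ is the complex potential of $u_\xi-u$, so it is quasiregular. The inequality shows that $\Psi-\Psi(z)$ has degree one on $\frac32P$. By (Q4), $z$ is its only zero there. Thus $\Psi$ is injective on $P$.

Now take distinct $z,w\in P$. The real-linear map $\xi\mapsto\Phi_\xi(z)-\Phi_\xi(w)$ is injective, hence onto $\mathbb C$. Choose $\xi$ at which it equals $F(z)-F(w)$. Then $\Phi_\xi-F$ is not injective on $P$, so $|\xi|<C_0$. Consequently,
$$|F(z)-F(w)|\le C_0\sum_{i=1,2}|\Phi_{e_i}(z)-\Phi_{e_i}(w)| .$$
Quasiregular maps are differentiable almost everywhere. Hence $|\nabla u|^2\lesssim|\nabla u_{e_1}|^2+|\nabla u_{e_2}|^2$ almost everywhere in $P$. ∎

The next lemma is needed only for Theorem 2.

**Lemma 6 (Weighted Beurling transform).** *For $0<\alpha<1$, the squared norm of $\mathcal B$ on $L^2(|y|^{-\alpha}dx\,dy)$ is at most $(1+\alpha)/(1-\alpha)$.*

*Proof.* By density it suffices to treat smooth compactly supported functions. Take the Fourier transform in $x$ and rescale $y$. The operator becomes the Fourier multiplier $(1-i\zeta)/(1+i\zeta)$, acting on Schwartz functions $g(y)$. Put
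$$\psi(\theta)=\widehat g(\tan\tfrac\theta2)\,(\cos\tfrac\theta2)^{-1-\alpha},\qquad|\theta|<\pi .$$
The Riesz potential formula and the substitution $\zeta=\tan(\theta/2)$ give
$$\int|g|^2|y|^{-\alpha}dy=c\iint\widehat g(\zeta)\overline{\widehat g(\zeta')}\,|\zeta-\zeta'|^{\alpha-1}=c'\iint\psi(\theta)\overline{\psi(\theta')}\,\big|\sin\tfrac{\theta-\theta'}2\big|^{\alpha-1}.$$
This is a constant times $\sum_{n\in\mathbb Z}d_n|\widehat\psi(n)|^2$, where $d_n=\int_0^{2\pi}(\sin\frac\theta2)^{\alpha-1}\cos n\theta\,d\theta$.

Integrating the derivative of $(\sin\frac\theta2)^\alpha\cos((n+\frac12)\theta)$ over $[0,2\pi]$ yields $\alpha(d_n+d_{n+1})=(2n+1)(d_n-d_{n+1})$. Hence, for every $n\in\mathbb Z$,
$$\frac{d_{n+1}}{d_n}=\frac{2n+1-\alpha}{2n+1+\alpha}\in\Big[\frac{1-\alpha}{1+\alpha},\frac{1+\alpha}{1-\alpha}\Big].$$
The multiplier equals $e^{-i\theta}$, so it shifts the sequence $\widehat\psi(n)$ by one place. ∎

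**Proposition 7 (Frames with little energy).** *Let $a\in\mathcal A_K$.*

*(a) If $q>p(K)$ and $0<\tau\le1$, some frame of size at most $C\tau^{-q}$ has $\lambda_a(S)\le\tau$.*

*(b) There is $\gamma=\gamma(K)>0$ such that every frame satisfies $\lambda_a(S^{[\ell]})\le C2^{-\gamma\ell}\lambda_a(S)$. Also $\operatorname{size}(S^{[\ell]})\le C4^\ell\operatorname{size}(S)$.*

*(c) If $0<\alpha<2/(K+K^{-1})$, then $\lambda_a(P^{[\ell]})\le C2^{-\alpha\ell}$. Also $\operatorname{size}(P^{[\ell]})\le C2^\ell$.*

*Proof.* By Lemma 5 we may work with $m$. The size bounds in (b) and (c) follow by counting splits.

(a) Put $s=2q/(1+q)$, so that $D<s<2$. Each boundary square has a side that is a dyadic subinterval of a side of $P$. Applying (Q1) and Lemma 4 to $\Phi_{e_1}$ and $\Phi_{e_2}$ gives $\sum_Qm(Q)^{s/2}\le C$, summed over all boundary squares. Split a square whenever $m(Q)>\vartheta$. This stops after at most $C\vartheta^{-s/2}$ splits, with $m(S)\le C\vartheta^{1-s/2}$. Take $\vartheta=(c\tau)^{2/(2-s)}$.

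(b) Splitting a square $Q\neq P$ releases at least one child $W$, and $m(W)\ge c\,m(Q)$ by (Q1). Every pass after the first therefore multiplies the measure of the frame by at most $1-c$.

(c) Let $|y|$ be the distance to the line through a side of $P$. The condition on $\alpha$ is equivalent to $k^2(1+\alpha)/(1-\alpha)<1$. By Lemma 6, the series in (Q3) converges in $L^2(|y|^{-\alpha})$ with a uniform bound. Hence $\int_P|y|^{-\alpha}dm\le C$. Every point of $P^{[\ell]}$ is within $2^{-\ell}$ of one of the four sides, and the claim follows. ∎

### C.3 Local Gram-Matrix Representation

**Lemma 8 (Local spaces).** *Let $W$ be a square, $W^+=\frac32W$, and $0<\delta<\frac12$. There is a space $V_W\subset H^1(W^+)$ of dimension at most $n=\lceil C\log(1/\delta)\rceil$, depending only on $a|_{2W}$, such that every $a$-harmonic $u$ on $2W$ satisfies*
$$\min_{v\in V_W}\|\nabla(u-v)\|_{W^+}\le\delta\|\nabla u\|_{2W}.$$

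*Proof.* Let $z_0$ be the center of $W$, and fix further distinct points $z_1,\dots,z_l\in W$. Consider the Hilbert space of $a$-harmonic functions on $2W$ modulo constants. The conditions $F(z_j)=F(z_0)$ on the complex potential define a closed subspace of codimension at most $2l$.

For $u$ in this subspace, (Q4) gives $F-F(z_0)=g\circ\varphi$ on $\frac74W$. Here $\varphi$ is $K$-quasiconformal onto the unit disc with $\varphi(z_0)=0$, and $g$ is holomorphic with $|g|\lesssim\|\nabla u\|_{2W}$. By Mori's distortion theorem, $|\varphi|\le\rho(K)<1$ on $\frac{13}8W$. Dividing $g$ by the Blaschke factors of its zeros $\varphi(z_j)$ gives
$$|F-F(z_0)|\lesssim\Big(\frac{2\rho}{1+\rho^2}\Big)^l\|\nabla u\|_{2W}\qquad\text{on }\tfrac{13}8W .$$
Caccioppoli's inequality gives the same bound for $\|\nabla u\|_{W^+}$. Take $l\asymp\log(1/\delta)$, and let $V_W$ be the restriction of the orthogonal complement of the subspace. ∎

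Let $\mathcal W$ be either a graded partition of $O=\Omega$ or the Whitney family of $O=\operatorname{int}P$. Let $h$ be its largest side. Write $W'\sim W$ if $W'$ is $W$ or a neighbor of $W$. We interpret $H_0^1(\Omega)$ as $H^1(\Omega)$.

**Proposition 9 (Local codes).** *Each $W\in\mathcal W$ can be assigned a code of $C\log^3(1/\delta)$ bits, depending only on $a$ in $\bigcup_{W'\sim W}2W'$, with the following property. Suppose $a$ and $a'$ have the same codes, and $u\in H^1(O)$ solves $-\nabla\cdot(a\nabla u)=f\in L^2(O)$. Then some $u'\in u+H_0^1(O)$ satisfies*
$$\|u'-u\|\le Ch\|\nabla u\|,\qquad \mathcal E_{a'}(u')\le\mathcal E_a(u)+C\big(\delta\|\nabla u\|^2+h\|f\|\|\nabla u\|+h^2\|f\|^2\big).$$

*Proof.* Fix a partition of unity $\chi_W$ supported in $W^+$, with $|\nabla\chi_W|\lesssim1/h_W$. Choose functions $v_{W,1},\dots,v_{W,n}$ on $W^+$ with zero means and orthonormal gradients, whose span contains $V_W$ modulo constants. Make this choice once for each $a|_{2W}$, and put $v_{W,0}=1$.

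The $O(n)$ fields $\nabla(\chi_{W'}v_{W',i})$, for $W'\sim W$ and $0\le i\le n$, have bounded $L^2$ norms by Poincaré's inequality. The code of $W$ is their Gram matrix for the $a$-weighted inner product on $W$, with entries rounded to multiples of $\delta/n$. It has $O(n^2\log(n/\delta))=O(\log^3(1/\delta))$ bits.

Let $c_{W,0}$ be the mean of $u$ on $W^+$, and let $c_{W,i}=\int_{W^+}\nabla u\cdot\nabla v_{W,i}$ for $i\ge1$. Define
$$w=\sum_{W,i}c_{W,i}\,\chi_Wv_{W,i},\qquad u'=\sum_{W,i}c_{W,i}\,\chi_Wv'_{W,i},$$
where $v'_{W,i}$ are the functions chosen for $a'$.

On $2W$, the gradients of $u$ and of its $a$-harmonic replacement differ by at most $Ch\|f\|_{2W}$ in $L^2$. Lemma 8, Poincaré's inequality and bounded overlap give
$$\|\nabla(w-u)\|\lesssim\delta\|\nabla u\|+h\|f\|. \tag{2}$$

Next, $u'-u=\sum_W\chi_W(\sum_ic_{W,i}v'_{W,i}-u)$. By the inequalities of Bessel and Poincaré, the term indexed by $W$ has gradient norm at most $C\|\nabla u\|_{W^+}$ and $L^2$ norm at most $Ch\|\nabla u\|_{W^+}$. The series thus converges in $H_0^1(O)$, and the first claim follows.

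On $W$, the fields $\nabla w$ and $\nabla u'$ are the same linear combination of their respective coded fields. Since $\sum_{W'}\nabla\chi_{W'}=0$, we may replace each coefficient $c_{W',0}$ by $c_{W',0}-c_{W,0}$. The squares $W^+$ and $W'^+$ overlap in area comparable to $|W|$. By Poincaré and Bessel again, the coefficient vector then has squared norm at most $C\sum_{W'\sim W}\|\nabla u\|^2_{W'^+}$.

The two Gram matrices differ by $O(\delta)$ in operator norm. Summing over $W$ gives $|\mathcal E_{a'}(u')-\mathcal E_a(w)|\lesssim\delta\|\nabla u\|^2$. Together with (2), this proves the second claim. ∎

Call two coefficients **$\delta$-equivalent on $P$** if, for every boundary trace on $\partial P$, their minimal energies in $P$ are within a factor $1+\delta$ of each other. Let $a^S$ equal $I$ on the frame $S$ and $a$ on $P\setminus S$.

**Corollary 10 (Patch tokens).** *From $a|_P$ and $S$ one can form a string of $C\operatorname{size}(S)\log^3(1/\delta)$ bits that specifies a coefficient in $\mathcal A_K$ which is $\delta$-equivalent to $a^S$ on $P$.*

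*Proof.* Recording the tree of splits takes $O(\operatorname{size}(S))$ bits. The coefficient $a^S$ differs from $I$ on at most $2\operatorname{size}(S)$ Whitney squares. Only squares within two neighbor steps of these can have codes different from those of $I$. Record their codes, computed with tolerance $c\delta$. The receiver chooses a fixed coefficient having the same codes. Proposition 9 with $f=0$, applied in both directions, gives the equivalence. ∎

### C.4 Stability of the Processor and Decoder

Call $a'\in\mathcal A_K$ a **$(\tau,\delta)$-surrogate** for $a$ if every patch $P$ has a frame $S_P$ such that $\lambda_a(S_P)\le\tau$ and $a'$ is $\delta$-equivalent to $a^{S_P}$ on $P$.

**Proposition 11 (Decoding).** *A $(\tau,\delta)$-surrogate satisfies $\|\mathcal G_a-\mathcal G_{a'}\|\le C(\tau+\delta+H)$.*

*Proof.* Let $S=\bigcup_PS_P$, and let $\widetilde a$ equal $I$ on $S$ and $a$ elsewhere. For $\|f\|=1$, put $u=\mathcal G_af$ and $\widetilde u=\mathcal G_{\widetilde a}f$. Harmonic replacement on $2P$ gives
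$$\|\nabla u\|_{S_P}^2\lesssim\tau\|\nabla u\|_{2P}^2+h_P^2\|f\|_{2P}^2 .$$
Hence $\|\nabla u\|_S^2\lesssim\tau+H^2$. Subtracting the two equations gives $\|\nabla(u-\widetilde u)\|\lesssim\|\nabla u\|_S$. Therefore
$$|J(\widetilde a)-J(a)|=\Big|\int_S(a-\widetilde a)\nabla u\cdot\nabla\widetilde u\Big|\lesssim\tau+H^2 .$$

Let $w$ be the patchwise $a'$-harmonic replacement of $\widetilde u$. Then $\mathcal E_{a'}(w)\le(1+\delta)\mathcal E_{\widetilde a}(\widetilde u)$, and $\|w-\widetilde u\|\lesssim H$ by Friedrichs' inequality. By (1), $J(a')\ge J(\widetilde a)-C(\delta+H)$. The same holds with $a'$ and $\widetilde a$ exchanged, and (1) completes the proof. ∎

**Proposition 12 (Choosing a frame from surrogates).** *Let $a'$ be a $(\tau,\delta)$-surrogate. Fix $P$, and let $\widehat a$ equal $a$ on $P$ and $a'$ elsewhere. Every frame $S$ of $P$ satisfies*
$$\lambda_a(S)\le C\big(\lambda_{\widehat a}(S)+\tau+\delta\big).$$

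*Proof.* By Lemma 5, it suffices to bound $\|\nabla u\|_S^2$ for $a$-harmonic $u$ on $8P$ with $\|\nabla u\|_{8P}\le1$. Let $U\supset2P$ be the interior of the union of $P$ and its neighbors. Let $\widetilde a$ equal $a$ on $P$ and $a^{S_{P'}}$ on each neighbor $P'$. Let $\widetilde v$ and $\widehat v$ be the $\widetilde a$-harmonic and $\widehat a$-harmonic functions in $u+H^1_0(U)$.

Since $2P'\subset8P$ for every neighbor,
$$\|\nabla(u-\widetilde v)\|_U^2\lesssim\sum_{P'}\|\nabla u\|^2_{S_{P'}}\lesssim\tau .$$
Let $w$ equal $\widehat v$ on $P$, and its $\widetilde a$-harmonic replacement on each neighbor. Using equivalence once in each direction, and the minimality of $\widehat v$, we obtain
$$\mathcal E_{\widetilde a}(w)\le(1+\delta)\mathcal E_{\widehat a}(\widehat v)\le(1+\delta)^2\mathcal E_{\widetilde a}(\widetilde v).$$
Since $\widetilde v$ is the minimizer for $\widetilde a$, we have $\mathcal E_{\widetilde a}(w-\widetilde v)=\mathcal E_{\widetilde a}(w)-\mathcal E_{\widetilde a}(\widetilde v)\lesssim\delta$. As $w=\widehat v$ on $P$, it follows that $\|\nabla(u-\widehat v)\|_P^2\lesssim\tau+\delta$.

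Finally, $\widehat v$ is $\widehat a$-harmonic on $2P$ with bounded energy, so $\|\nabla\widehat v\|_S^2\lesssim\lambda_{\widehat a}(S)$. ∎

### C.5 Coefficients That Make Patch Edges Fractal

We now construct the inputs for the lower bound. Fix
$$f=\sqrt2\cos2\pi x_1,\qquad g=\nabla\mathcal G_If=g_1e_1 .$$
Then $\|f\|=1$, and $|g_1|\ge c$ on the strip $\Omega_0=\{1/8<x_1<3/8\}$.

**Change of variables.** Let $F$ be a $K$-quasiconformal map of $\Omega$ that is the identity outside disjoint closed discs of radii $O(H)$. For $\sigma=I+\beta$, with $\beta$ symmetric and $\|\beta\|_\infty\le1/2$, define
$$F^*\sigma=\det(\nabla F)\,(\nabla F)^{-1}(\sigma\circ F)(\nabla F)^{-\top}.$$
Composition with $F$ is a bijection of $H^1(\Omega)$, and $\mathcal E_{F^*\sigma}(v\circ F)=\mathcal E_\sigma(v)$. Friedrichs' inequality on each disc gives $\|v\circ F-v\|\lesssim H\|\nabla v\|$. By (1), $J(F^*\sigma)=J(\sigma)+O(H)$.

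Let $\Gamma$ be the orthogonal projection of $L^2(\Omega;\mathbb R^2)$ onto gradients. Then $\nabla\mathcal G_\sigma f=(1+\Gamma\beta)^{-1}g$, and the Neumann series yields
$$J(F^*\sigma)=\|g\|^2-\langle\beta g,g\rangle+\langle\beta g,\Gamma\beta g\rangle+O\big(\|\beta\|_\infty\|\beta g\|^2+H\big). \tag{3}$$

**Lemma 13 (A fractal edge).** *Let $0<s<D(K)$. There are $K'<K$, $\kappa>0$, and a $K'$-quasiconformal map $F_0$, equal to the identity outside $B(0,\frac12)$, with the following property. For each $A\ge1$ and all sufficiently small $r$, there are $N=\lceil r^{-s}\rceil$ points $w_j$ such that:*

1. *the discs $B(w_j,(A+1)r)$ are disjoint and lie in the unit disc;*
2. *each $B(w_j,r)$ contains closed discs $U_j^\pm\subset F_0(\{\pm\operatorname{Im}z>0\})$ of radius $\kappa r$.*

*Proof.* By (Q2), there are $K'\in(1,K)$ and a $K'$-quasiconformal $\varphi$ with $\dim_{\rm H}\varphi([-1,1])>s$. Restrict its Beltrami coefficient to $B(0,2)$, and let $\varphi_1$ be the corresponding principal solution. On $B(0,2)$ the two maps differ by a conformal map, so the dimension is unchanged.

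Let $\chi$ be a smooth cutoff equal to one on $B(0,1)$ and supported in $B(0,2)$. The map $z+\chi(z/L)(\varphi_1(z)-z)$ has derivative $I+O(L^{-2})$ for $|z|\ge L$. For large $L$ it is $K'$-quasiregular and is the identity near infinity, so it is $K'$-quasiconformal. Rescaling gives $F_0$.

Lower box dimension dominates Hausdorff dimension. For all small $r$, the image of the rescaled segment therefore contains $N$ points $w_j=F_0(x_j)$ at mutual distances greater than $2(A+1)r$. Let $\rho$ be maximal with $F_0(B(x_j,\rho))\subset B(w_j,r)$. By quasisymmetry, the images of $B(x_j\pm i\rho/2,\rho/4)$ contain closed discs of radius $\kappa r$. ∎

**The hard family.** Among the patches in $\Omega_0$, choose a maximal collection of disjoint pairs that share an edge segment. Every patch in the middle half of $\Omega_0$ is paired or has a paired neighbor. By grading, the paired patches have total area at least $c$.

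For each pair, take the disc centered at the midpoint of the common segment, with radius a quarter of its length. Call this disc a *site*. Transplant Lemma 13 to each site by a similarity that takes the unit disc to the site and the real axis to the line of the common edge. This defines a map $F$ on $\Omega$.

From now on, $j$ runs over the pairs of small discs in all sites, and $r_j$ is $r$ times the radius of its site. Thus
$$V:=\sum_jr_j^2\asymp Nr^2\asymp r^{2-s}.$$
Let $n_j$ be a unit vector along the line through the centers of $U_j^\pm$. Let $M_j$ be a symmetric orthogonal matrix with $M_je_1=n_j$. For signs $X_j,Y_j\in\{\pm1\}$, put
$$\beta=\frac t{g_1}\sum_jM_j\big(X_j\mathbf 1_{U_j^+}+Y_j\mathbf 1_{U_j^-}\big),\qquad a_{X,Y}=F^*(I+\beta).$$
Since $K'<K$, this coefficient lies in $\mathcal A_K$ for small $t>0$.

At each site, the coefficient in one patch depends only on that site's $N$ signs $X_j$. The coefficient in the other patch depends only on its $N$ signs $Y_j$. Unpaired patches have coefficient $I$. Write $J(X,Y)=J(a_{X,Y})$.

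**Proposition 14 (Interaction across the edge).** *There are weights $c_1r_j^2\le\omega_j\le\pi r_j^2$ such that*
$$\begin{aligned}&J(X,Y)-J(X',Y)-J(X,Y')+J(X',Y')\\&\qquad=-2t^2\sum_j\omega_j(X_j-X_j')(Y_j-Y_j')+O\big(t^2VA^{-2}+t^3V+H\big).\end{aligned} \tag{4}$$
*The constant $c_1>0$ and the implied constant are independent of $A$, $t$, $r$ and $\mathcal P$.*

*Proof.* Put $\psi_j^\pm=n_j\mathbf 1_{U_j^\pm}$, so that $\beta g=t\sum_j(X_j\psi_j^++Y_j\psi_j^-)$. In (3), terms depending only on $X$ or only on $Y$ cancel from the mixed difference. What remains is
$$2t^2\sum_{j,l}(X_j-X_j')(Y_l-Y_l')\langle\psi_j^+,\Gamma\psi_l^-\rangle+O(t^3V+H).$$

Off the diagonal, $\Gamma$ has kernel $\nabla^2G(x-y)$. Here $G$ is periodic, $\Delta G=\delta_0-1$, and $G-\frac1{2\pi}\log|x|$ is smooth near zero. The entries of $\nabla^2G$ are harmonic away from zero. By the mean value property, the interaction of two disjoint discs equals the product of their areas times the kernel evaluated at their centers.

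The centers of $U_j^\pm$ are at distance $d_j\le2r_j$. For small $r$, this gives
$$\omega_j:=-\langle\psi_j^+,\Gamma\psi_j^-\rangle=(\pi\kappa^2r_j^2)^2\Big(\frac1{2\pi d_j^2}+O(1)\Big)\ge c_1r_j^2 .$$
The upper bound on $\omega_j$ follows from $\|\Gamma\|=1$.

For the other terms, spread each $\psi_j^\pm$ uniformly over the concentric disc of radius $Ar_j$, preserving its integral. Discs with different indices remain disjoint, so the terms with $j\ne l$ are unchanged. Each spread field has squared norm at most $\pi r_j^2/A^2$. Since $\|\Gamma\|=1$, the full double sum for the spread fields is $O(V/A^2)$, and so is its diagonal part. Hence the terms with $j\neq l$ sum to $O(V/A^2)$. ∎

### C.6 Inputs With Identical Tokens

**Lemma 15.** *There is $\theta>0$, depending only on $c_1$, with the following property. If a model with any number of rounds uses $b\le\theta^2N-4$ bits, then there are $X,X',Y,Y'$ such that the four inputs in (4) have the same transcript and*
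$$\sum_j\omega_j(X_j-X_j')(Y_j-Y_j')\ge c_1V/2 .$$

*Proof.* Let $z$ be a transcript that occurs. For a paired patch $P$, let $\mathcal X_P(z)\subset\{\pm1\}^N$ consist of the sign vectors for which $P$, shown the earlier rounds of $z$, emits its token in $z$ in every round. By induction on the round, the inputs with transcript $z$ form the product set $\prod_P\mathcal X_P(z)$.

Choose all signs uniformly at random. When the inputs of the other patches are fixed, the transcript is determined by the $b$ bits that $P$ emits. The sets $\mathcal X_P(z)$ that then occur partition $\{\pm1\}^N$ into at most $2^b$ classes. So $\mathcal X_P(z)$ has density at least $2^{-b-2}$ with probability at least $3/4$.

Call a site *good* if this holds for both of its patches. Each site is good with probability at least $1/2$. Fix a transcript whose good sites account for at least half of $V$.

Let $\mathcal X\subset\{\pm1\}^N$ have density $\varrho$, and let $d$ be the Hamming distance from a uniform vector to $\mathcal X$. The bounded-differences estimate $\mathbb Ee^{\nu(d-\mathbb Ed)}\le e^{\nu^2N/8}$, valid for all real $\nu$, gives for $\nu>0$
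$$\varrho\,\mathbb P(d\ge\theta N)\,e^{\nu\theta N}\le\mathbb Ee^{-\nu d}\,\mathbb Ee^{\nu d}\le e^{\nu^2N/4}.$$
Taking $\nu=2\theta$ yields $\mathbb P(d\ge\theta N)\le e^{-\theta^2N}/\varrho$. This is less than $1/4$ when $\varrho\ge2^{-b-2}$.

By a union bound, each good site has a vector $Z$ such that both $Z$ and $-Z$ lie within distance $\theta N$ of both of its sets. In those sets, choose $X,Y$ near $Z$ and $X',Y'$ near $-Z$. Then $(X_j-X_j')(Y_j-Y_j')=4$ for all but at most $4\theta N$ indices. For small $\theta$, the site contributes at least
$$4\big(c_1(1-4\theta)-4\pi\theta\big)Nr_j^2\ge c_1Nr_j^2 .$$
At the other sites, choose $X=X'$ and $Y=Y'$ in the corresponding sets. ∎

### C.7 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* **Lower bound.** Choose $0<s<D(K)$ with $s/(2-s)\ge p(K)-\eta$. Fix $A$ large and $t$ small, so that the first two error terms in (4) total at most $c_1t^2V/2$.

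Suppose a model of accuracy $\varepsilon$ uses $b\le\theta^2N-4$ bits. The four inputs from Lemma 15 receive the same prediction $\widehat u$. Their values of $J$ are all within $\varepsilon$ of $\langle f,\widehat u\rangle$, so (4) gives
$$4\varepsilon\ge\tfrac12c_1t^2V-CH\ge c\,r^{2-s}-CH .$$
Since $H\le\varepsilon$, this is false when $r^{2-s}=C_1\varepsilon$ for a large constant $C_1$. For small $\varepsilon$, this value of $r$ is allowed in Lemma 13. Therefore
$$b>\theta^2N-4\ge c\,\varepsilon^{-s/(2-s)} .$$

**Upper bound.** Put $q=p(K)+\eta/3$, and choose an integer $R\ge6/(\gamma\eta)$. Let $\tau_r=\varepsilon^{r/R}$. We arrange that after round $r$ the transcript specifies a $(\tau_r,\varepsilon)$-surrogate $a^{(r)}$. For $r=0$, take $a^{(0)}=I$ and $S_P=P$.

Given $a^{(r)}$, the patch $P$ knows the coefficient $\widehat a$ of Proposition 12. By Proposition 7(a), it can select a frame $S$ of size at most $C\tau_r^{-q}$ with $\lambda_{\widehat a}(S)\le\tau_r$. Proposition 12 then gives $\lambda_a(S)\le C\tau_r$.

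By Proposition 7(b), there is an $\ell$, independent of $a$, such that
$$\lambda_a(S^{[\ell]})\le\tau_{r+1},\qquad4^\ell\le C\varepsilon^{-2/(\gamma R)}\le C\varepsilon^{-\eta/3}.$$
The patch emits the string of Corollary 10 for $S^{[\ell]}$ with $\delta=\varepsilon$, padded to a fixed length. These strings specify $a^{(r+1)}$.

Each patch emits at most
$$CR\,\varepsilon^{-q-\eta/3}\log^3(1/\varepsilon)\le C\varepsilon^{-p(K)-\eta}$$
bits in total. By Proposition 11, the prediction $\mathcal G_{a^{(R)}}f$ has accuracy $C(\varepsilon+H)$. Running the construction with a small constant multiple of $\varepsilon$ finishes the proof. ∎

*Proof of Theorem 2.* The lower bound follows from $b_1\ge b_*$. For the upper bound, define $\alpha$ by $1/\alpha=\frac12(K+K^{-1})+\eta/2$. By Proposition 7(c), a uniform frame $P^{[\ell]}$ of size $O(\varepsilon^{-1/\alpha})$ has $\lambda_a\le c\varepsilon$ for every $a$. Each patch encodes $a^{S}$ for this frame by Corollary 10, with $\delta=c\varepsilon$. Proposition 11 gives accuracy $\varepsilon$. ∎

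**Remark 16 (Scope of the lower bound).** The proof uses one fixed $f$, so the encoders may also know $f$. It covers three further variants.

- *Residual connections.* The prediction on $P$ may depend on all of $a|_P$ as well as the transcript. For a fixed transcript, $\langle f,\widehat u\rangle$ is then a function of $X$ plus a function of $Y$, so its mixed difference still vanishes.
- *Smooth inputs.* Each patch has finitely many inputs in the hard family. Approximate each almost everywhere by smooth admissible fields equal to $I$ near $\partial P$. This preserves the product structure and changes the values of $J$ arbitrarily little.
- *Scalar inputs.* For scalar coefficients in $[K^{-1},K]$, the bound holds with $p(K_0)$, where $K_0=\frac12(K+K^{-1})$. Indeed, scalar laminates realize all eigenvalues $0<\lambda_1\le\lambda_2$ with $\lambda_2+\lambda_1^{-1}\le K+K^{-1}$. Every field in $\mathcal A_{K_0}$ is therefore a homogenization limit of such scalar fields (Allaire, 2002). These limits are local, so the approximation can again be made patch by patch.

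### C.8 Extension to Overlapping Patches

*Proof of Theorem 3.* **Upper bound.** Divide every patch into 64 equal squares. The resulting partition $\mathcal W$ is graded. The code of $W\subset P$ in Proposition 9 depends only on $a$ in $7W\subset2P$. Let the token of $P$ list its 64 codes, with $\delta=c\varepsilon$.

The decoder chooses a coefficient $a'$ with the same codes and returns $\mathcal G_{a'}f$. Proposition 9 and (1), applied in both directions, give $\|\mathcal G_a-\mathcal G_{a'}\|\le C(\delta+H)\le\varepsilon$.

**Lower bound.** Use $f$, $g$ and $\Omega_0$ from Section C.5. Let $x_P$ be the center of $P$. By Vitali's covering lemma, we can select patches in $\Omega_0$, of total area at least $c$, whose closed discs $\overline B(x_P,10h_P)$ are disjoint.

Around a selected patch, use the coordinate $z=2(x-x_P)/h_P$, and let $\mathbb D$ be the unit disc. At most 13 doubled patches meet $\mathbb D$, and all of them lie in $\{|z|<10\}$.

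Suppose $26b\le L^3$ for a large integer $L$, and let $t>0$ be small. Consider the real polynomials $\beta$ in $\operatorname{Re}z$ and $\operatorname{Im}z$ of total degree less than $L$, with coefficients in
$$tL^{-2}2^{-L}\{0,1,\dots,2^L-1\}.$$
They satisfy $|\beta|\le t$ on $\mathbb D$, and there are more than $2^{L^3/2}\ge2^{13b}$ of them. Hence two distinct ones, $\beta$ and $\beta'$, have the following property: the coefficients $(1+\beta\mathbf 1_{\mathbb D})I$ and $(1+\beta'\mathbf 1_{\mathbb D})I$ give identical tokens in every doubled patch that meets $\mathbb D$.

Put $d=\beta-\beta'$. The coefficients of a polynomial of degree less than $L$ are at most $e^{CL}$ times its $L^2(\mathbb D)$ norm, as one sees from its Legendre expansion on an inscribed square. Thus $\|d\|_{\mathbb D}\ge te^{-CL}$. The coefficients of $d$ in the monomials $z^j\bar z^l$ have absolute sum at most $t$. Expanding one factor in $\int_{\mathbb D}d^2$, we find $j,l<L$ with
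$$\Big|\int_{\mathbb D}d\,z^j\bar z^l\Big|\ge te^{-CL}.$$

Write $\mathcal H[\psi]=\int_{\mathbb D}d\,|\psi|^2$, and let $\nu=e^{-C_2L}$ for a large constant $C_2$. By polarization, some $\psi=z^j+i^nz^l$ has $|\mathcal H[\psi]|\ge te^{-CL}$. Moreover,
$$\mathcal H[1+\nu\psi]+\mathcal H[1-\nu\psi]-2\mathcal H[1]=2\nu^2\mathcal H[\psi].$$
After replacing $\psi$ by $-\psi$ or $0$, and exchanging $\beta$ and $\beta'$ if necessary, we have
$$\mathcal H[1+\nu\psi]\ge te^{-C_3L}, \tag{5}$$
with $C_3$ independent of $t$ and $L$.

We now choose surroundings that detect this difference. Let $\chi$ be a smooth cutoff equal to one on $\{|z|\le10\}$ and supported in $\{|z|<20\}$. Around every selected patch, set
$$F(z)=z+\nu\chi(z)\int_0^z\psi(\zeta)\,d\zeta ,$$
and let $F$ be the identity elsewhere. For large $C_2$, this map is close to the identity in $C^1$, so it is a $\sqrt K$-quasiconformal diffeomorphism. It is conformal on each disc $\{|z|<10\}$, where consequently $F^*I=I$.

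Let $a=(1+\beta\mathbf 1_{\mathbb D})F^*I$ and $a'=(1+\beta'\mathbf 1_{\mathbb D})F^*I$ around each selected patch, and $a=a'=I$ elsewhere. Both lie in $\mathcal A_K$ for small $t$. All their tokens agree. For doubled patches that meet a disc $\mathbb D$, this holds by the choice of $\beta$ and $\beta'$. The other doubled patches see identical coefficients.

Apply (3) and change variables. On $\mathbb D$, the Jacobian of $F$ is $|1+\nu\psi|^2$, and $g\circ F=g(x_P)+O(H)$. Summing over the selected patches and using (5),
$$J(a')-J(a)=\sum_P\frac{h_P^2}4|g(x_P)|^2\,\mathcal H_P[1+\nu\psi_P]+O(t^2+H)\ge c\,te^{-C_3L}-Ct^2-CH .$$
Choose $t$ to be a small constant times $e^{-C_3L}$. The two inputs receive the same prediction, so
$$2\varepsilon\ge c\,e^{-2C_3L}-CH .$$
Since $H\le\varepsilon$, this fails for $L=\lfloor c'\log(1/\varepsilon)\rfloor$ when $c'$ and $\varepsilon$ are small. Hence $26b>L^3$, which proves the lower bound. ∎
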